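# When Interquantile Variation Identifies Spatial Quantile Autoregressive Models without Exclusion Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial quantile autoregressive (SQAR) models are usually fitted with the neighbours' covariates as instruments. These instruments are invalid if they affect the outcome directly. In groups of equal size with dependent errors, a model with constant slopes is then unidentified, which is the reflection problem. We determine when variation across quantiles removes this obstacle. We study stable, non-crossing systems of linear quantile equations with smooth coefficients, continuous covariates and integrable outcomes. The vector of ranks is independent of the covariates and has an unknown positive copula density. With an unknown network and no exclusion restriction, an equation is identified unless it belongs to a block of equations with a common scale. Under boundedness conditions the converse also holds. For the SQAR model with contextual effects on a known, strongly connected network, the whole coefficient process is identified outside an explicit exceptional family. In groups of equal size, it suffices that a within-group slope varies on one arbitrarily short range of quantile levels. The proofs use convexity of the conditional check loss in the covariates, which also supplies new moment conditions. For bounded, non-exceptional models observed on many independent networks, these give root-$n$ normal estimators and a fused adaptive LASSO with the oracle property, even where the usual instrumental variable Jacobian is singular.

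*Key words:* Spatial quantile autoregressive models; Reflection problem; Simultaneous equations; Global identification; Fused adaptive LASSO

## 1 Introduction

Outcomes of neighbouring units move together for three reasons. Units respond to one another's outcomes, they respond to one another's characteristics, and they share unobserved shocks. Only the first mechanism creates a multiplier. Manski (1993) showed that a linear model of group interaction cannot separate it from the other two, and Gibbons and Overman (2012) argued that much of applied spatial econometrics faces the same difficulty.

Quantile regression (Koenker and Bassett, 1978) lets effects differ across the outcome distribution. Su and Yang (2011) introduced the SQAR model and estimated it by instrumental variable quantile regression (IVQR), and Xu et al. (2024) treated a dynamic network version. These methods rest on excluded instruments and on high-level identification conditions of the kind in Chernozhukov and Hansen (2005).

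Dong, Hou and Song (2021) asked which SQAR slopes are constant over which quantile regions. They combined the two-stage estimator of Kim and Muller (2004) with the fused penalties of Jiang, Wang and Bondell (2013). Their instruments are the neighbours' covariates, and their simulations use groups of equal size. This is exactly the design in which contextual effects and common shocks leave no instrument. It is therefore natural to ask whether the quantile-specific spillover can be identified at all in their presence.

For mean regression, several remedies are known. They use intransitive networks (Bramoullé, Djebbari and Fortin, 2009) or variation in group size (Lee, 2007; Graham, 2008). De Paula, Rasul and Souza (2020) identify an unknown network when endogenous and contextual effects share it and it is sufficiently asymmetric. Masten (2018) allows random coefficients on the endogenous variables and uses excluded instruments.

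The closest idea to ours is identification through heteroscedasticity (Rigobon, 2003; Klein and Vella, 2010; Lewbel, 2012). There the structural coefficients are constant, and they are recovered from second moments when error variances change in different proportions. Those arguments do not apply directly when spillovers depend on the ranks, because there is no fixed structural matrix to recover. Gao and Wang (2023) treat one quantile equation without excluded instruments, under a rank condition on the usual IVQR moments. Proposition 2.1 shows that this condition can fail in group interaction models that are identified.

We show that identification is decided by the interquantile variation itself. Throughout, the ranks may have any positive copula density, but they are jointly independent of the covariates. Under the conditions of Section 2 we obtain three results.

1. For a general system with an unknown network, a block of equations with a common scale is the only obstacle to identification. For bounded systems it always is one (Theorem 2.1).
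2. For the SQAR model with contextual effects, identification can fail only in an explicit family. For bounded group interaction models with exchangeable ranks, it fails exactly there (Theorem 2.2).
3. Outside that family, bounded models can be estimated at the root-$n$ rate from $n$ independent networks, and their constant slopes on a finite grid can be selected consistently (Theorems 2.3 and 2.4).

The main observation is short. For fixed ranks, the outcomes are affine in the covariates. The conditional mean absolute value of any linear residual is therefore convex in the covariates. It is affine exactly when the sign of the residual depends on the ranks alone, as it does for a true quantile equation. This equality case is akin to the additivity of expected shortfall over variables that share a tail event (Wang and Zitikis, 2021).

Section 2 presents the models and results. Section 3 describes the computation, Section 4 gives examples and Section 5 discusses limitations. The proofs are in the Appendix.

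## 2 Methodology

### 2.1 Spatial Autoregressive Model

Consider $m\ge2$ units with outcome vector $Y$, an $m\times p$ covariate matrix $X$ and a weights matrix $W$. The linear model with contextual effects is
$$Y=\alpha\mathbf 1+\lambda WY+X\beta+WX\gamma+\varepsilon .$$
Group interaction corresponds to $W=B_m=(\mathbf 1\mathbf 1^T-I_m)/(m-1)$. In that case the regression of $Y$ on $X$ determines only the within-group and between-group coefficients
$$\omega=\frac{(m-1)\beta-\gamma}{m-1+\lambda},\qquad \eta=\frac1{1-\lambda}\begin{pmatrix}\alpha\\ \beta+\gamma\end{pmatrix}.\tag{2.1}$$
Every $\lambda\in(-1,1)$ is compatible with given $(\omega,\eta)$. If $\varepsilon$ has an unrestricted exchangeable law, the data contain no further information about $\lambda$.

### 2.2 Simultaneous Quantile Equations with an Unknown Network

We first allow every outcome and every covariate to enter every equation. Let $X\in\mathbb R^q$ collect all covariates, and let
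$$Y_i=\alpha_i(U_i)+\sum_{j\ne i}\lambda_{ij}(U_i)Y_j+\beta_i(U_i)^TX,\qquad i=1,\dots,m,\tag{2.2}$$
where $U_i\in(0,1)$ is the unobserved rank of unit $i$.

Let $\mathcal L$ be the vector space of affine functions of $(x,y)$. Let $\mathcal L_i\subset\mathcal L$ consist of the functions $y_i-a-\sum_{j\ne i}l_jy_j-b^Tx$ with $\sum_j|l_j|<1$. Equation $i$ at level $\tau$ is represented by
$$h_i(\tau)=y_i-\alpha_i(\tau)-\sum_{j\ne i}\lambda_{ij}(\tau)y_j-\beta_i(\tau)^Tx\ \in\mathcal L .$$
A dot denotes a derivative in $\tau$. We use the following conditions.

**(A1)** Each $h_i$ is a continuously differentiable map from $(0,1)$ to $\mathcal L_i$.

Under (A1), system (2.2) has a unique solution $Y=y(U,X)$, and $y(u,x)$ is affine in $x$. The *local scale* of equation $i$ is
$$\sigma_i(u,x)=\dot\alpha_i(u_i)+\sum_{j\ne i}\dot\lambda_{ij}(u_i)\,y_j(u,x)+\dot\beta_i(u_i)^Tx .$$

**(A2)** $X$ takes values in an open convex set $\mathcal X$ and falls in each nonempty open subset with positive probability. Each $\sigma_i$ is positive on $(0,1)^m\times\mathcal X$.

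**(A3)** The vector $U$ is independent of $X$, has uniform marginals and has a positive density $\pi$ on $(0,1)^m$. Also $E\|Y\|<\infty$.

**(A4)** $\mathcal X$ is bounded. Each $h_i$ extends to a continuously differentiable map $[0,1]\to\mathcal L_i$, each $\sigma_i$ is positive on $[0,1]^m\times\overline{\mathcal X}$, and $\pi$ is continuous and positive on $[0,1]^m$.

Condition (A1) includes the usual stability requirement, and (A2) says that quantiles do not cross. Condition (A3) allows common shocks through a copula on the ranks, a device used in spatial quantile regression by Chen and Tokdar (2021). It asks for joint independence of $U$ and $X$, whereas IVQR uses only the independence of each $U_i$ and $X$. We call a model satisfying (A4) *bounded*. This condition is needed only for the converse statements and for estimation.

A *structure* is a collection $(h_1,\dots,h_m,\pi)$ satisfying (A1)–(A3). Two structures are *equivalent* if they generate the same law of $(X,Y)$. Equation $i$ is *identified* if every equivalent structure has the same $h_i(\tau)$ for all $\tau$.

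**Definition 2.1.** Equation $i$ belongs to a *common-scale block* if there are a nonempty open interval $I\subset(0,1)$ and a set of units $S\ni i$, with $|S|\ge2$, such that the functions
$$h_i(\tau),\ \tau\in I,\qquad\text{and}\qquad h_k(\tau),\ \tau\in(0,1),\ k\in S\setminus\{i\},$$
span a space of dimension $|S|+1$.

This is the smallest possible dimension. In such a block, the functions $\sigma_k(u,\cdot)$, $k\in S$, are proportional whenever $u_i\in I$.

**Theorem 2.1.** *Assume (A1)–(A3).*

1. *If equation $i$ belongs to no common-scale block, it is identified.*
2. *If it belongs to one and (A4) holds, there is an equivalent structure, also satisfying (A4), with different spillover functions $(\lambda_{ij})_{j\neq i}$.*

In particular, equation $i$ is identified if, for a dense set of levels $\tau$, there is one $u$ with $u_i=\tau$ at which $\sigma_i(u,\cdot)$ is proportional to no other $\sigma_k(u,\cdot)$.

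### 2.3 Spatial Quantile Autoregressive Model

Let $X$ again be an $m\times p$ matrix, so that $q=mp$. Write $X_i$ and $(WX)_i$ for rows, viewed as column vectors. The SQAR model with contextual effects is
$$Y_i=\alpha(U_i)+\lambda(U_i)(WY)_i+\beta(U_i)^TX_i+\gamma(U_i)^T(WX)_i=D_i^T\theta(U_i),\tag{2.3}$$
where $D_i=(1,(WY)_i,X_i^T,(WX)_i^T)^T$ and $\theta=(\alpha,\lambda,\beta^T,\gamma^T)^T$. This is the random coefficient form of the model, in which the spatial lag is endogenous.

**(A5)** $W$ is known, nonnegative and irreducible, with zero diagonal and unit row sums.

Stability now means $|\lambda(\tau)|<1$, and either sign is allowed. Define $\omega(\tau)$ and $\eta(\tau)$ by applying (2.1) to $\theta(\tau)$.

**Definition 2.2.** If $W=B_m$, the curve $\theta$ is *exceptional* when $\omega(\tau)$ is constant and the points $\eta(\tau)$, $0<\tau<1$, lie on one straight line. If $W\ne B_m$, it is *exceptional* when $\beta(\tau)$ equals a constant $\beta$ and $\gamma(\tau)=-\lambda(\tau)\beta$ for all $\tau$.

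An exceptional model has a location–scale reduced form $Y=\mu(X)+s(X)\varepsilon$, with one scalar scale $s$ for all units and $\varepsilon$ independent of $X$. When $W\ne B_m$, it is simply $Y=X\beta+\varepsilon$.

**Theorem 2.2.** *Consider structures of the form (2.3) satisfying (A1)–(A3) and (A5).*

1. *If $\theta$ is not exceptional, then $\theta(\tau)$ is identified for every $\tau\in(0,1)$.*
2. *Suppose (A4) holds and $W$ and $\pi$ are invariant under a group of permutations acting transitively on the units. If $\theta$ is exceptional, then the function $\lambda$ is not identified.*
3. *If $\gamma\equiv0$ is imposed on all structures, then $\theta$ is identified unless $\beta\equiv0$.*

Part 2 covers group interaction with exchangeable ranks. For bounded models of this kind, the reflection problem therefore occurs if and only if the within-group slope is constant across quantiles and the between-group curve is straight. The proof also shows that such a model with constant slopes is equivalent to one in which $\lambda(\tau)$ varies. In that case even interquantile commonality is unidentified. Part 3 gives a primitive condition for global identification of the standard SQAR model.

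### 2.4 Estimation without Excluded Instruments

Let $\psi_\tau(r)=\tau-1\{r\le0\}$ and $\psi_i=\psi_\tau(Y_i-D_i^T\vartheta)$. At $\vartheta=\theta(\tau)$ we have $\psi_i=\tau-1\{U_i\le\tau\}$, by Lemma 1 below. Since $y(u,x)$ is affine in $x$,
$$E(\psi_i\mid X)=0,\tag{2.4}$$
$$E(\psi_iY_i\mid X)\ \text{ and }\ E\{\psi_i(WY)_i\mid X\}\ \text{ are affine in }X.\tag{2.5}$$
IVQR uses (2.4) alone. Condition (2.5) says that the endogenous lag becomes a valid instrument once it is multiplied by a function of $X$ orthogonal to all affine functions.

For $t\in[0,1]^q$, let $v_t=\exp(t^T\operatorname{vec}X)$. Let $v_t^\perp$ be its residual from the population least squares regression on $\tilde X=(1,(\operatorname{vec}X)^T)^T$. Define an element of $\mathbb H=L^2([0,1]^q;\mathbb R^{3m})$ by
$$M(\tau,\vartheta)(t)=\Big(E\psi_iv_t,\ \ E\psi_iY_iv_t^\perp,\ \ E\psi_i(WY)_iv_t^\perp\Big)_{i\le m}.$$
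Integrating over such a family of instruments follows Bierens (1982) and Domínguez and Lobato (2004).

**(A6)** We observe $n$ independent copies of $(X,Y)$, with $m$ fixed. The curve $\theta$ belongs to the class $\mathcal C$ of $L$-Lipschitz maps from $[0,1]$ to a compact set $\Theta\subset\{|\lambda|<1\}$, where $L$ and $\Theta$ are given.

Let $M_n$ be obtained from $M$ by using sample means and sample least squares residuals. Fix levels $0<\tau_1<\dots<\tau_K<1$, and define
$$\check\theta=\arg\min_{\vartheta\in\mathcal C}\int_0^1\|M_n(\tau,\vartheta(\tau))\|^2d\tau,\qquad
\hat\theta_k=\arg\min_{\|\vartheta-\check\theta(\tau_k)\|\le n^{-1/4}}\|M_n(\tau_k,\vartheta)\|^2.\tag{2.6}$$
Any measurable choices within $n^{-2}$ of the infima may be used. The first step fits a whole curve because Theorem 2.2 uses continuity across levels.

Let $J_k$ be the derivative of $M(\tau_k,\cdot)$ at $\theta(\tau_k)$, and let $J_k^*$ be its adjoint. With $\psi_i$ evaluated at that point, put
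$$\zeta_k(t)=\Big(\psi_iv_t,\ \ [\psi_iY_i-E(\psi_iY_i|X)]v_t^\perp,\ \ [\psi_i(WY)_i-E\{\psi_i(WY)_i|X\}]v_t^\perp\Big)_{i\le m}.$$

**Theorem 2.3.** *Assume (A1)–(A6), and suppose $\theta$ is not exceptional. Then $\sup_\tau\|\check\theta(\tau)-\theta(\tau)\|\to0$ in probability, every $J_k$ is injective, and*
$$n^{1/2}\big(\hat\theta_k-\theta(\tau_k)\big)_{k\le K}\xrightarrow{d}N(0,\Sigma),$$
*where $\Sigma$ is the covariance matrix of $\big((J_k^*J_k)^{-1}J_k^*\zeta_k\big)_{k\le K}$.*

The additional moments cannot be dropped from this rank statement.

**Proposition 2.1.** *Assume (A1)–(A5) with $W=B_m$, exchangeable ranks and constant $\lambda$. At every $\tau$ there is a direction $\delta\ne0$ in which the derivative of $\vartheta\mapsto E(\psi_i\mid X=x)$ at $\theta(\tau)$ vanishes for all $i$ and $x$. Hence the IVQR Jacobian is rank deficient for all instruments that are functions of $X$, however $\beta(\tau)$ and $\gamma(\tau)$ vary.*

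### 2.5 Penalized Joint Spatial Quantile Estimator

Stack the $\hat\theta_k$ into $\hat{\boldsymbol\theta}$. For a stacked vector $\boldsymbol\vartheta$, let $d_{k,l}$ be the difference of its $l$th slope between $\tau_k$ and $\tau_{k-1}$. Let $\hat d_{k,l}$ be this difference for $\hat{\boldsymbol\theta}$. Fix a positive definite matrix $\Omega$, and let $\hat{\boldsymbol\theta}_{\rm FAL}$ minimize
$$n(\boldsymbol\vartheta-\hat{\boldsymbol\theta})^T\Omega(\boldsymbol\vartheta-\hat{\boldsymbol\theta})+a_n\sum_{k=2}^K\sum_l\frac{|d_{k,l}|}{|\hat d_{k,l}|}.\tag{2.7}$$
A zero denominator imposes $d_{k,l}=0$. The oracle estimator $\hat{\boldsymbol\theta}_{\rm or}$ minimizes the quadratic term with the truly zero differences set to zero. Given Theorem 2.3, the next result follows by the arguments of Zou (2006) and Wang and Leng (2007).

**Theorem 2.4.** *Under the conditions of Theorem 2.3, let $a_n\to\infty$ and $a_n=o(n^{1/2})$.*

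1. ***Sparsity:*** *with probability tending to one, $\hat{\boldsymbol\theta}_{\rm FAL}$ has exactly the true set of zero differences.*
2. ***Asymptotic normality:*** *$\hat{\boldsymbol\theta}_{\rm FAL}-\hat{\boldsymbol\theta}_{\rm or}=o_p(n^{-1/2})$, so the two estimators have the same centred normal limit.*

## 3 Computation

The integral over $t$ has a closed form. Let $x^{(r)}$ be the vectorized covariates of network $r$. Let $H$ be the $n\times n$ matrix with entries
$$H_{rs}=\prod_{l=1}^q\varphi\big(x_l^{(r)}+x_l^{(s)}\big),\qquad \varphi(z)=(e^z-1)/z,\quad\varphi(0)=1 .$$
Let $R$ be the residual projection matrix of the regression on $\tilde X$. Let $\xi_{i0},\xi_{i1},\xi_{i2}\in\mathbb R^n$ hold the sample values of $\psi_i$, $\psi_iY_i$ and $\psi_i(WY)_i$. Then
$$n^2\|M_n\|^2=\sum_{i=1}^m\big(\xi_{i0}^TH\xi_{i0}+\xi_{i1}^TRHR\,\xi_{i1}+\xi_{i2}^TRHR\,\xi_{i2}\big).$$

*Step 1.* Form $H$ and $RHR$.

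*Step 2.* Compute the preliminary curve $\check\theta$ in (2.6).

*Step 3.* Refine it at each $\tau_k$ to obtain $\hat\theta_k$.

*Step 4.* Solve the convex problem (2.7).

Steps 2 and 3 are not convex, and we make no claim about their running time.

## 4 Examples

**Example 1.** Dong, Hou and Song (2021) use $W=B_4$, $\gamma=0$ and curves of the form
$$\alpha(\tau)=\alpha+bF^{-1}(\tau),\qquad\lambda(\tau)=\lambda+c_0F^{-1}(\tau),\qquad\beta(\tau)=\beta+c_1F^{-1}(\tau).$$
Insert these in (2.3), with any $F$ for which (A1)–(A4) hold, and treat $\gamma$ and the exchangeable copula as unknown. The curve $\eta$ is always straight, and $\omega$ is constant exactly when $c_1(3+\lambda)=c_0\beta$. With $\beta=3$, their three settings $(c_0,c_1)=(0.1,0.2)$, $(0,0.2)$ and $(0.1,0)$ are identified. Their fourth setting, $(0,0)$, is not.

**Example 2.** Let $W=B_m$, and let $\lambda$ and $\gamma$ be constant. Suppose $\beta(\tau)$ varies only on one short interval. Then $\omega$ is not constant. Hence $\theta(\tau)$ is identified at all levels, including those around which every slope is constant. Under (A4) and (A6) it is root-$n$ estimable there.

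**Example 3.** Let $X\in(0,1)$ be a single covariate shared by all units, and let
$$Y_i=\sum_{j\ne i}\lambda_{ij}Y_j+a_i+b_iX+(1+c_iX)\varepsilon_i .$$
Suppose $\sum_j|\lambda_{ij}|<1$, the $c_i\ge0$ are distinct, and $\varepsilon$ is independent of $X$ and normal with any nonsingular covariance. The local scales are proportional to $1+c_ix$. Theorem 2.1 identifies all $m(m-1)$ links, even against competitors with arbitrary copula densities and quantile-dependent networks.

## 5 Conclusion and discussion

Interquantile commonality is usually treated as a source of efficiency. With contextual effects and dependent ranks it also governs identification. In groups of equal size, constant slopes leave the spillover undetermined, while variation of the within-group slope anywhere determines it at every quantile.

Linearity in the covariates and the joint independence in (A3) take the place of exclusion restrictions, and both are used essentially. The estimation theory covers bounded models and many independent networks of fixed size. It does not cover a single growing network. Its limits are pointwise, and we claim no uniformity near the exceptional family. This matters in practice because, in the group design, a fused penalty shrinks toward that family.

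## Appendix

### A.1 Preliminary lemmas

For $g\in\mathcal L$, let $g[u]$ denote the affine function $x\mapsto g(x,y(u,x))$. Thus
$$h_i(u_i)[u]=0,\qquad\dot h_i(u_i)[u]=-\sigma_i(u,\cdot).$$
Let $A(u)$ be the matrix with rows $\nabla_yh_i(u_i)^T$. It is invertible by diagonal dominance. Put $c(g,u)^T=\nabla_yg^TA(u)^{-1}$.

**Lemma 1.** *For $g\in\mathcal L$,*
$$g=\sum_kc_k(g,u)\,h_k(u_k)+g[u],\qquad \frac{\partial g[u]}{\partial u_k}=c_k(g,u)\,\sigma_k(u,\cdot).\tag{A.1}$$
*If $g\in\mathcal L_i$, then $c_i(g,u)>0$. Consequently $h_i(\tau)[u](x)$ has the sign of $u_i-\tau$.*

*Proof.* The function $g-\sum_kc_kh_k(u_k)$ is free of $y$, so it equals $g[u]$. Differentiating the system gives $A(u)\,\partial y/\partial u_k=\sigma_ke_k$, which yields the second identity.

Let $z=A(u)^{-1}e_i$. For $j\ne i$ we have $z_j=\sum_{k\ne j}\lambda_{jk}(u_j)z_k$, so $|z_j|<\|z\|_\infty$. Hence $|z_i|=\|z\|_\infty$. For every $g\in\mathcal L_i$, the number $c_i(g,u)=z_i-\sum_jl_jz_j$ therefore has the sign of $z_i$. It equals $1$ for $g=h_i(u_i)$, so it is always positive. Finally, $h_i(\tau)[u]$ is strictly increasing in $u_i$ and vanishes at $u_i=\tau$. ∎

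Write $j\sim_uk$ if $\sigma_j(u,\cdot)$ and $\sigma_k(u,\cdot)$ are proportional. This is an equivalence relation, and $\{u:j\sim_uk\}$ is closed in $(0,1)^m$. Define
$$\mathcal E_i(u)=\operatorname{span}\{h_1(u_1),\dots,h_m(u_m),\dot h_i(u_i)\}.$$
By (A.1), this space has dimension $m+1$ and consists of those $g$ for which $g[u]$ is a multiple of $\sigma_i(u,\cdot)$. Therefore
$$k\sim_ui\iff\dot h_k(u_k)\in\mathcal E_i(u)\iff\mathcal E_k(u)=\mathcal E_i(u).\tag{A.2}$$

Call $g$ *sign-stable* if there is no $u$ for which $g[u]$ takes both a positive and a negative value on $\mathcal X$.

**Lemma 2.**

*(a) $g$ is sign-stable if and only if $E\{|g(X,Y)|\mid X\}$ is almost surely affine in $X$.*

*(b) Let $g$ be sign-stable, and suppose $g[u]$ vanishes at a point of $\mathcal X$. Then $g[u]=0$, and $j\sim_uk$ whenever $c_j(g,u)c_k(g,u)\ne0$.*

*Proof.* (a) The expectation $E\|y(U,x)\|$ is finite on a dense subset of $\mathcal X$, and hence everywhere, since $y$ is affine in $x$. So $\Phi(x)=E|g[U](x)|$ is a continuous convex version of the conditional expectation. By (A2), it is almost surely affine only if it is affine on $\mathcal X$.

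If $g$ is sign-stable, each $|g[u]|$ is affine on $\mathcal X$, and so is $\Phi$. Otherwise there are $x,x'$ with $g[u](x)>0>g[u](x')$ on an open set of $u$. That set has positive probability, so $2\Phi((x+x')/2)<\Phi(x)+\Phi(x')$.

(b) An affine function that vanishes inside an open set without changing sign is zero. Suppose $c_jc_k\ne0$ and $\sigma_j/\sigma_k$ differs at $x$ and $x'$. Then we can choose $a,b$ such that $ac_j\sigma_j+bc_k\sigma_k$ equals $1$ at $x$ and $-1$ at $x'$. By (A.1), $g[u+\epsilon(ae_j+be_k)]$ takes both signs for small $\epsilon>0$, a contradiction. ∎

Call a continuous curve $\tilde h:(0,1)\to\mathcal L_i$ a *candidate* for equation $i$ if each $\tilde h(\tau)$ is sign-stable and $P\{\tilde h(\tau)(X,Y)\le0\}=\tau$. By Lemma 2(a), this property depends only on the law of $(X,Y)$. By Lemma 1, equation $i$ of every equivalent structure is a candidate.

**Lemma 3.** *Let $\tilde h$ be a candidate, and let $I$ be a component of the open set $\{\tau:\tilde h(\tau)\ne h_i(\tau)\}$. For almost every $u$ with $u_i\in I$, there is $\tau\in I$ such that $\tilde h(\tau)[u]=0$ and $\tilde h(\tau)\ne h_i(u_i)$.*

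*Proof.* Write $I=(a,b)$. Fix $x_0\in\mathcal X$ and put $\phi_u(\tau)=\tilde h(\tau)[u](x_0)$. By Lemma 2(b), its sign does not depend on $x_0$, so $P\{\phi_U(\tau)\le0\}=\tau$.

Let $u_i\in I$. If $a>0$, then $\tilde h(a)=h_i(a)$, so $\phi_u(a)>0$. If $a=0$, the set of $u$ with $\phi_u\le0$ throughout $I$ has probability at most $\tau$ for every $\tau\in I$, and is null. In both cases $\phi_u$ is positive somewhere in $I$ for almost every such $u$. The same argument at $b$ shows that it is nonpositive somewhere in $I$.

Thus $\phi_u(\tau)=0$ for some $\tau\in I$, and $\tilde h(\tau)[u]=0$. If $\tilde h(\tau)=h_i(u_i)$, comparing the probabilities of a nonpositive value gives $\tau=u_i$. This contradicts $\tau\in I$. ∎

### A.2 Proof of Theorem 2.1

**Part 1.** Suppose a candidate differs from $h_i$, and take $I,u,\tau$ as in Lemma 3. By Lemma 1, $\tilde h(\tau)=\sum_kc_kh_k(u_k)$ with $c_i>0$. Some other $c_k$ is nonzero, since otherwise the coefficient of $y_i$ would force $\tilde h(\tau)=h_i(u_i)$. Lemma 2(b) gives $k\sim_ui$. By closedness,
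$$S(u)=\{k:k\sim_ui\}$$
has at least two elements for every $u$ with $u_i\in I$.

Among these $u$, choose one that minimizes $|S(u)|$, and call its class $S$. Near any point, $S(u)$ can only lose elements. By minimality, $O=\{u:u_i\in I,\ S(u)=S\}$ is therefore open. Choose an open box $\prod_kI_k\subset O$.

We use an elementary fact. Let $V_0$ be a subspace, and let $g(t)$ be a $C^1$ curve on an interval with $g(t)\notin V_0$ and $\dot g(t)\in V_0+\mathbb Rg(t)$. Then $V_0+\mathbb Rg(t)$ is constant. Indeed, modulo $V_0$ the curve is nonzero and parallel to its derivative.

Start at a point of the box, and vary only $u_k$, for some $k\in S\setminus\{i\}$. On the maximal interval where $u$ stays in $O$, the fact and (A.2) show that $\mathcal E_i(u)$ is a fixed space $\mathcal E$. Suppose this interval has an endpoint $t\in(0,1)$. By continuity, $h_k(t)$ and $\dot h_k(t)$ lie in $\mathcal E$. At that endpoint we then have $\mathcal E_i(u)=\mathcal E$, and so $S(u)=S$ by (A.2). This contradicts maximality. Hence $\mathcal E$ contains $h_k(t)$ for all $t\in(0,1)$.

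Next vary only $u_i$ within $I_i$. Here $\mathcal E_i(u)=\mathcal E_k(u)$ for $k\in S\setminus\{i\}$, and the same fact shows that this space is constant. So it contains $h_i(I_i)$.

Let $V$ be the span of $h_i(I_i)$ and of the whole curves $h_k$, $k\in S\setminus\{i\}$. We have shown that $V\subset\mathcal E_i(u)$ throughout the box. For $g\in V$, write uniquely
$$g=b_0(u)\dot h_i(u_i)+\sum_kb_k(u)h_k(u_k).$$
For $l\notin S$, the coefficients are $C^1$ in $u_l$. Differentiating in $u_l$ gives $b_l(u)\dot h_l(u_l)\in\mathcal E_i(u)$, so $b_l(u)=0$ by (A.2). Thus $V$ is spanned by the $|S|+1$ independent functions $\dot h_i(u_i)$ and $h_k(u_k)$, $k\in S$. Equation $i$ belongs to a common-scale block. ∎

For the converse we deform the equation inside its block.

**Lemma 4.** *Assume (A4). Let $V$ be the span in Definition 2.1, let $g\in V$ be free of $y_i$, and let $\chi$ be smooth with compact support in $I$. Put*
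$$h_i^\epsilon(t)=h_i(t)+\epsilon\chi(t)g .$$
*Take $\epsilon$ so small that the system with $h_i^\epsilon$ in place of $h_i$ meets the stability and positive-scale requirements of (A4). Then $h_i^\epsilon(T)(X,Y)=0$ has a unique solution $T$, which is a function of $U$. If $F$ is its distribution function, replacing $(h_i,U_i)$ by $(h_i^\epsilon\circ F^{-1},F(T))$ gives a structure that satisfies (A4) and generates the same $(X,Y)$.*

*Proof.* All small $\epsilon$ qualify, by compactness. Fix $u_{-i}$ and $x$. The other $m-1$ equations define a line on which $y_i$ is a coordinate. By Lemma 1, applied to the function $y_i$, the solution of either system moves along this line with positive derivative in the $i$th rank. The two solutions agree for ranks outside the support of $\chi$, so they trace the same segment.

Matching them defines a $C^1$ function $T(u,x)$ with $\partial T/\partial u_i>0$. It equals $u_i$ when $u_i\notin I$, and it lies in $I$ otherwise. By Lemma 1 for the modified system, it is the only $t$ with $h_i^\epsilon(t)[u](x)=0$.

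For $u_i\in I$, the independent functions $\dot h_i(u_i)$ and $h_k(u_k)$, $k\in S$, lie in $V$ and hence span it. So $V\subset\mathcal E_i(u)$. For $t\in I$, the function $h_i^\epsilon(t)[u]$ is then a multiple of $\sigma_i(u,\cdot)>0$. If it vanishes at one $x$, it vanishes at all. Therefore $T$ does not depend on $x$.

The map $u\mapsto(T(u),u_{-i})$ is a $C^1$ diffeomorphism of the closed cube. The new ranks are thus independent of $X$ and have a continuous positive density. In particular, $F$ is a $C^1$ diffeomorphism of $[0,1]$, and reparametrizing by it restores the uniform marginal. ∎

**Part 2.** Fix $\tau_0\in I$ and take $\chi(\tau_0)=1$. The members of $V$ that are free of $y_i$ form a space of dimension $|S|\ge2$. So we can choose $g\notin\mathbb R\dot h_i(\tau_0)$.

For small $\epsilon\ne0$, the function $h_i(\tau_0)+\epsilon g$ is not on the curve $h_i$. Otherwise $\epsilon g=h_i(t_\epsilon)-h_i(\tau_0)$ along a sequence $\epsilon\to0$. The curve is injective on $[0,1]$ by Lemma 1, so $t_\epsilon\to\tau_0$, and $g$ would be parallel to $\dot h_i(\tau_0)$.

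The two structures therefore differ at the level $\tau=F(\tau_0)$. If their spillovers agreed there, the two residuals would differ by a function $\ell(x)$. Both are nonpositive with conditional probability $\tau$. Since $h_i(\tau)[U](x)$ falls in every one-sided neighbourhood of zero with positive probability, this forces $\ell=0$, a contradiction. ∎

### A.3 Proof of Theorem 2.2

We regard $D_i$ as a vector of functions of $(x,y)$. By (A5), the map $\delta\mapsto D_i^T\delta$ is injective. From now on, put
$$V=\operatorname{span}\{h_i(\tau):i\le m,\ 0<\tau<1\},\qquad N=\{\delta:D_i^T\delta\in V\text{ for all }i\},$$
and $G(u)=WA(u)^{-1}$. We always have $\mathcal E_i(u)\subset V$ and $0\ne\dot\theta(\tau)\in N$. Also,
$$A(u)^{-1}=I_m+\operatorname{diag}\{\lambda(u_k)\}\,G(u).\tag{A.3}$$

**Lemma 5.** *Suppose that for one level $\tau$, for every $i$ and every $u$ with $u_i=\tau$,*
$$G_{ik}(u)\ne0\ \Longrightarrow\ k\sim_ui.\tag{A.4}$$
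*Then $\dim V=m+1$.*

*Proof.* At $u^0=\tau\mathbf 1$, the matrix $G$ is block diagonal with respect to the classes of $\sim_{u^0}$. By (A.3), so are $A^{-1}$ and $W=GA$. Since $W$ is irreducible, there is only one class. Hence $\mathcal E=\mathcal E_1(u^0)$ contains every $h_k(\tau)$ and $\dot h_k(\tau)$.

Fix $j$, and let $u$ agree with $u^0$ except that $u_j=t$. Column $j$ of $G(u)$ has a nonzero off-diagonal entry. Otherwise (A.3) would make $A^{-1}e_j$ a nonzero multiple of $e_j$. Then $Ge_j$ would be a nonzero multiple of $We_j$, which does have such an entry.

By (A.4), $j\sim_ui$ for some $i\ne j$. Therefore
$$\dot h_j(t)\in\mathcal E_i(u)\subset\mathcal E+\mathbb Rh_j(t).$$
The coefficient of $h_j(t)$ is bounded on compact sets of $t$, because each of the finitely many spaces $\mathcal E_i(u)$ has its defining basis continuous in $t$. So the image $\bar h_j$ of $h_j$ in $\mathcal L/\mathcal E$ satisfies $\|\dot{\bar h}_j\|\le C\|\bar h_j\|$ on compact intervals. Since $\bar h_j(\tau)=0$, Gronwall's inequality gives $\bar h_j\equiv0$. Thus $V=\mathcal E$. ∎

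Suppose $\dim V=m+1$. As $\nabla_y$ maps $V$ onto $\mathbb R^m$, the space $V$ has a basis of the form $s(x),\ y_1-\mu_1(x),\dots,y_m-\mu_m(x)$. Since $V=\mathcal E_i(u)$ for every $u$, each $y_k(u,\cdot)-\mu_k$ is a multiple of $s$. This is the location–scale form mentioned in Section 2.3. Moreover, the vectors in $N$ with zero $\lambda$-component form a space of dimension at most one.

**Lemma 6.** *The curve $\theta$ is exceptional if and only if $\dim V=m+1$ and $\dim N\ge2$.*

*Proof.* *Case $W=B_m$.* Let bars denote group means. Then
$$h_i(\tau)-h_j(\tau)=\Big(1+\frac{\lambda(\tau)}{m-1}\Big)\{y_i-y_j-\omega(\tau)^T(x_i-x_j)\},$$
$$\frac1m\sum_ih_i(\tau)=\{1-\lambda(\tau)\}\{\bar y-(1,\bar x^T)\eta(\tau)\}.$$
Let $V_w$ and $V_b$ be the spans of these two families. Averaging over permutations of the units annihilates $V_w$ and fixes $V_b$, so $V=V_w\oplus V_b$.

We have $\dim V_w\ge m-1$, with equality exactly when $\omega$ is constant. The functions $\sum_ih_i(\tau)$ and $\sum_i\dot h_i(\tau)$ are independent, as one sees by evaluating them at $u=\tau\mathbf 1$. So $\dim V_b\ge2$, with equality exactly when $\eta$ lies on a line. Hence $\dim V=m+1$ if and only if $\theta$ is exceptional.

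In that case, $\bar y-\omega^T\bar x\equiv(Wy)_i-\omega^T(Wx)_i$ modulo $V_w$. Also $m\bar x=x_i+(m-1)(Wx)_i$. Each member of $V_b$ is therefore congruent modulo $V_w$ to some $D_i^T\delta$, with $\delta$ independent of $i$. This defines an injective linear map $V_b\to N$, so $\dim N\ge2$.

*Case $W\ne B_m$.* The matrices $I_m,W,W^2$ are linearly independent. Otherwise $W$ has a quadratic minimal polynomial. Its eigenvalue $1$ is simple by the Perron–Frobenius theorem, so for the other root $\rho$, every column of $W-\rho I_m$ is a multiple of $\mathbf 1$. The zero diagonal then forces $W=B_m$.

If $\theta$ is exceptional, then $V=\operatorname{span}\{1,\ y_k-\beta^Tx_k:k\le m\}$. This space contains $1$ and every $(Wy)_i-\beta^T(Wx)_i$, so $\dim N\ge2$.

Conversely, suppose $\dim V=m+1$ and $\dim N\ge2$. Then $N$ contains a nonzero vector $(a,0,b^T,c^T)^T$, and the functions $a+b^Tx_i+c^T(Wx)_i$ are all multiples of $s$. So each matrix $C=b_lI_m+c_lW$ has rank at most one and satisfies $C^2=(\operatorname{tr}C)C$. Linear independence gives $c_l=0$, and then $b_l=0$. Hence $s$ is constant.

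The space $N$ also contains a vector with $\lambda$-component $1$. So, for some new $b$ and $c$, we have $Wy\equiv xb+Wxc$ componentwise modulo $V$. The model equations at any level then give
$$y\equiv x(\beta+\lambda b)+Wx(\gamma+\lambda c).$$
Multiply by $W$ and compare. The only members of $V$ free of $y$ are constants, so
$$xb+Wxc=Wx(\beta+\lambda b)+W^2x(\gamma+\lambda c)\quad\text{for all }x.\tag{A.5}$$
It follows that $b=0$, $\beta(\tau)=c$ and $\gamma(\tau)=-\lambda(\tau)c$. ∎

**Part 1.** We prove a stronger statement, which is used again in Section A.4. *If $\theta$ is not exceptional and $\tilde h_i=y_i-D_i^T\tilde\theta$ is a candidate for every $i$, then $\tilde\theta=\theta$.*

Suppose not, and let $I$ be a component of $\{\tilde\theta\ne\theta\}$. For each $i$, take $u$ and $\tau$ as in Lemma 3. Then
$$c_k(\tilde h_i(\tau),u)=1\{k=i\}+\{\lambda(u_i)-\tilde\lambda(\tau)\}G_{ik}(u).$$
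Here $\tilde\lambda(\tau)\ne\lambda(u_i)$, since otherwise (A.1) gives $\tilde h_i(\tau)=h_i(u_i)$. As $c_i>0$, Lemma 2(b) yields (A.4) at $u$. The set where (A.4) fails is open, so it holds for all $u$ with $u_i\in I$. Lemma 5 gives $\dim V=m+1$.

Fix $\tau\in I$ and put $\delta=\tilde\theta(\tau)-\theta(\tau)\neq0$. Each $\tilde h_i(\tau)[u](x_0)$ takes positive and nonpositive values as $u$ varies, and so has a zero. By Lemma 2(b) and (A.1), $\tilde h_i(\tau)\in V$. Hence $\delta\in N$.

Suppose $\delta=a\dot\theta(\tau)$. Then $\tilde h_i(\tau)[u]=-a\sigma_i(u,\cdot)$ has one strict sign on the whole set $\{u_i=\tau\}$. Since it increases in $u_i$, its probability of being nonpositive differs from $\tau$. This is impossible for a candidate. So $\delta$ and $\dot\theta(\tau)$ are independent, and Lemma 6 shows that $\theta$ is exceptional, a contradiction.

**Part 2.** By Lemma 6, all equations form a common-scale block with $I=(0,1)$, and there is $\delta\in N\setminus\mathbb R\dot\theta(\tau_0)$. Apply Lemma 4 to the equations one after another, using $g=D_i^T\delta$ and the same $\chi$ and $\epsilon$. The curves remain in $V$, so the block persists. One small $\epsilon$ serves for all steps, because reparametrizing a rank does not affect stability or the sign of a local scale.

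The resulting $T_i$ is the unique $t$ with $h_i^\epsilon(t)\in\operatorname{span}\{h_k(U_k):k\le m\}$. This description is equivariant under permutations preserving $W$. By transitivity and the invariance of $\pi$, all $T_i$ have the same distribution function $F$. The new structure is therefore of the form (2.3), with
$$\tilde\theta=(\theta-\epsilon\chi\delta)\circ F^{-1}.$$
As in Theorem 2.1, $\tilde\lambda\ne\lambda$. The two functions agree at $0$ and $1$, so $\tilde\lambda$ is not constant if $\lambda$ is.

**Part 3.** Suppose two different structures with $\gamma\equiv0$ are equivalent. The argument of Part 1 gives $\dim V=m+1$ and two independent vectors in $N$ with zero $\gamma$-component. A nonzero combination of them has zero $\lambda$-component, so some functions $a+b^Tx_i$ are multiples of $s$ for all $i$. This forces $b=0$, and $s$ is constant. Another combination has $\lambda$-component $1$. The derivation of (A.5) now applies for any $W$, with $c=\gamma=0$. Since $I_m$ and $W$ are independent, it gives $\beta\equiv0$. ∎

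### A.4 Proof of Theorem 2.3

*Step 1: the derivative.* Fix $\tau\in(0,1)$. By Lemma 1, (A4) and the implicit function theorem, for $\vartheta$ near $\theta(\tau)$,
$$\{Y_i\le D_i^T\vartheta\}=\{U_i\le\phi(U_{-i},X,\vartheta)\}$$
for a $C^1$ function $\phi$. At $\theta(\tau)$ we have $\phi=\tau$ and $\partial\phi/\partial\vartheta=D_i[u]/\sigma_i$. So $M$ is continuously differentiable near $(\tau,\theta(\tau))$.

For a direction $\delta$, put $g=D_i^T\delta$. For $f\in\mathcal L$, the derivative of $E\{\psi_if(X,Y)\mid X=x\}$ in this direction is
$$-\int\frac{f[u](x)\,g[u](x)}{\sigma_i(u,x)}\,\pi(u)\,du_{-i},\qquad u_i=\tau.\tag{A.6}$$

For bounded $\xi$, uniqueness of Laplace transforms shows that $E\xi v_t=0$ for almost all $t$ if and only if $E(\xi|X)=0$. Applying this to the least squares residual of $\xi$ shows that $E\xi v_t^\perp=0$ for almost all $t$ if and only if $E(\xi|X)$ is affine.

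*Step 2: injectivity.* Suppose the derivative of $M$ annihilates some $\delta\ne0$. For each $i$, expression (A.6) then vanishes for $f=1$ and is affine in $x$ for $f=(Wy)_i$. Now $g$ is a multiple of $(Wy)_i$ plus a function of $x$. Hence
$$x\mapsto\int\frac{g[u](x)^2}{\sigma_i(u,x)}\,\pi(u)\,du_{-i}$$
is affine. For affine functions $a$ and $\sigma>0$,
$$\nabla^2(a^2/\sigma)=2\sigma\,\nabla(a/\sigma)\nabla(a/\sigma)^T.$$
These matrices are positive semidefinite and integrate to zero, so they vanish. Thus, on $\{u_i=\tau\}$,
$$g[u]=\kappa(u)\sigma_i(u,\cdot),\qquad\int\kappa\,\pi\,du_{-i}=0,$$
where $\kappa$ is $C^1$ in $u_{-i}$.

If $\delta=a\dot\theta(\tau)$, then $\kappa\equiv a$, and so $a=0$. Hence $\delta$ and $\dot\theta(\tau)$ are independent. The function
$$g+\kappa(u)\dot h_i(\tau)=D_i^T\{\delta-\kappa(u)\dot\theta(\tau)\}$$
is therefore nonzero, yet it vanishes at $y=y(u,x)$ for all $x$. So its coefficient $\nu(u)$ on $(Wy)_i$ is nonzero. Differentiating $\{g+\kappa(u)\dot h_i(\tau)\}[u]=0$ in $u_k$, for $k\ne i$, gives
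$$\nu(u)\,G_{ik}(u)\,\sigma_k(u,\cdot)=\frac{\partial\kappa}{\partial u_k}\,\sigma_i(u,\cdot).$$
This proves (A.4), so $\dim V=m+1$. Also $D_i^T\delta\in\mathcal E_i(u)\subset V$ for each $i$, so $\delta\in N$. By Lemma 6, $\theta$ is exceptional, a contradiction.

*Step 3: the sample moments.* Consider the functions $\psi_\tau(Y_i-D_i^T\vartheta)\,f\,v$, where $f\in\{1,Y_i,(WY)_i\}$ and $v$ is $v_t$, $v_t^\perp$ or a component of $\tilde X$. They are built from half-space indicators and bounded classes that are Lipschitz in a finite-dimensional parameter. Sums and products of uniformly bounded Donsker classes are Donsker (van der Vaart and Wellner, 1996, Section 2.10), so this class is Donsker. For $|\lambda|<1$, Lemma 1 gives $P(Y_i=D_i^T\vartheta)=0$, so the functions are $L^2$-continuous in their parameters.

With $\mathbb P_n$ the sample mean, the sample residual of $v_t$ is
$$v_t^\perp-\tilde X^T(\mathbb P_n\tilde X\tilde X^T)^{-1}\,\mathbb P_n\tilde Xv_t^\perp ,$$
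and the last factor is $O_p(n^{-1/2})$ uniformly in $t$. Consequently
$$\sup_{\tau,\vartheta}\|M_n-M\|=O_p(n^{-1/2}).\tag{A.7}$$
By asymptotic equicontinuity and (2.5), uniformly on balls shrinking to $\theta(\tau_k)$,
$$M_n(\tau_k,\vartheta)=M(\tau_k,\vartheta)+\mathbb P_n\zeta_k+o_p(n^{-1/2}).\tag{A.8}$$

*Step 4: consistency.* The class $\mathcal C$ is compact in the supremum norm, and $Q(\vartheta)=\int_0^1\|M(\tau,\vartheta(\tau))\|^2d\tau$ is continuous on it. Suppose $Q(\vartheta)=0$. Then (2.4) and (2.5) hold at every level. For $r=Y_i-D_i^T\vartheta(\tau)$, they imply that $E\{r\psi_\tau(r)|X\}$ is affine. Since
$$r\psi_\tau(r)=\tfrac12|r|+(\tau-\tfrac12)r$$
and $E(r|X)$ is affine, so is $E(|r|\mid X)$. By Lemma 2(a), $\vartheta$ gives a candidate for every equation. The statement in Section A.3, Part 1, yields $\vartheta=\theta$.

By (A.7) and the definition of $\check\theta$, we have $Q(\check\theta)=O_p(n^{-1})$. Compactness gives uniform consistency.

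*Step 5: the limit.* By Steps 1 and 2, there is $c>0$ such that $\|M(\tau,\vartheta)\|\ge c\|\vartheta-\theta(\tau)\|$ near $(\tau_k,\theta(\tau_k))$. So the integral of $\|\check\theta-\theta\|^2$ over a fixed small interval around $\tau_k$ is $O_p(n^{-1})$. Since $\check\theta-\theta$ is $2L$-Lipschitz,
$$\|\check\theta(\tau_k)-\theta(\tau_k)\|=O_p(n^{-1/3}).$$
With probability tending to one, the ball in (2.6) therefore contains the ball of radius $n^{-1/4}/2$ about $\theta(\tau_k)$. The lower bound on $\|M\|$ and (A.7) now give $\hat\theta_k-\theta(\tau_k)=O_p(n^{-1/2})$.

By (A.8), uniformly for bounded $\delta$,
$$n\|M_n(\tau_k,\theta(\tau_k)+n^{-1/2}\delta)\|^2=\|n^{1/2}\mathbb P_n\zeta_k+J_k\delta\|^2+o_p(1).$$
The quadratic on the right has a fixed positive definite Hessian and an $O_p(1)$ minimizer. Comparing $\hat\theta_k$ with that minimizer gives
$$n^{1/2}\{\hat\theta_k-\theta(\tau_k)\}=-n^{1/2}\mathbb P_n(J_k^*J_k)^{-1}J_k^*\zeta_k+o_p(1).$$
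The summands are bounded and centred, so the multivariate central limit theorem completes the proof. ∎

### A.5 Proof of Proposition 2.1

Since $\lambda$ is constant, $\sigma_i(u,x)$ does not depend on $u_{-i}$. At $u_i=\tau$, the function
$$x\mapsto\int(Wy)_i[u](x)\,\pi(u)\,du_{-i}$$
is affine and symmetric in the $x_j$, $j\ne i$. It therefore equals $a+b^Tx_i+c^T(Wx)_i$, and exchangeability makes the coefficients the same for all $i$. Take $\delta=(-a,1,-b^T,-c^T)^T$. Since $\int\pi\,du_{-i}=1$, expression (A.6) with $f=1$ vanishes for all $i$ and $x$. ∎

### A.6 Proof of Theorem 2.4

Use the intercepts, the slopes at $\tau_1$ and the differences as coordinates. The weights $a_n/|\hat d_{k,l}|$ are $o_p(n^{1/2})$ for the nonzero true differences. For the zero ones, the weights divided by $n^{1/2}$ diverge in probability.

Let $\Delta$ be the distance from $\hat{\boldsymbol\theta}_{\rm FAL}$ to the true vector. Comparing (2.7) at these two points gives $cn\Delta^2\le O_p(n^{1/2})\Delta$ for some $c>0$. So $\Delta=O_p(n^{-1/2})$, and nonzero differences are estimated as nonzero with probability tending to one.

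The gradient of the quadratic term at $\hat{\boldsymbol\theta}_{\rm FAL}$ is $O_p(n^{1/2})$. It cannot balance the weight of a truly zero difference, so the optimality conditions set all such differences to zero with probability tending to one. In the remaining coordinates, these conditions differ from the oracle's normal equations by $o_p(n^{1/2})$. The Hessian is $n$ times a fixed positive definite matrix, so the two solutions differ by $o_p(n^{-1/2})$. Finally, the oracle is a fixed linear projection of $\hat{\boldsymbol\theta}$ that preserves the true vector, and Theorem 2.3 gives its normal limit. ∎
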